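# The critical Hölder exponent √2 − 1 for a relaxed-inertial CGP algorithm with unmodified Hager-Zhang parameter on constrained strongly monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Wang recently proved that a relaxed-inertial conjugate gradient projection (CGP) algorithm converges on every solvable continuous monotone equation with convex constraints. They add a safeguard of weight $\mu>1/2$ to the denominator of the Hager-Zhang parameter. This paper determines how far that safeguard can be weakened. Their theorem holds for every $\mu>0$, but it is false for the unmodified parameter, $\mu=0$. For every admissible choice of the other parameters, we construct a solvable strongly monotone equation with feasible set $R^3_+$ on which the iterates converge to a point that is not a solution. The mapping is locally Hölder continuous with every exponent below $\sqrt2-1$. This number cannot be increased: with $\mu=0$, the algorithm converges on every solvable strictly monotone equation that is locally Hölder continuous with an exponent above $\sqrt2-1$, in any finite dimension and for any closed convex feasible set. The proof shows that such mappings have finite quadratic variation along suitable curves. The endpoint exponent is not decided.

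**Keywords:** Constrained nonlinear equation, Hager-Zhang parameter, relaxed-inertial mechanism, Hölder continuity, counterexample.

**2020 MSC:** 65H10, 65K05, 47H05, 90C56.

## 1. Introduction

We consider the convexly constrained equation

$$E(x)=0,\quad x\in\mathcal C, \tag{1.1}$$

where $\mathcal C\subset R^n$ is nonempty, closed and convex, and $E:R^n\to R^n$ is continuous and monotone, that is, $(E(x)-E(y))^T(x-y)\ge0$ for all $x,y$. The mapping is strictly monotone if this quantity is positive for $x\ne y$, and strongly monotone if it is at least a fixed positive multiple of $\|x-y\|^2$. It is locally $\gamma$-Hölder if on each bounded set $\|E(x)-E(y)\|\le C\|x-y\|^\gamma$ for some $C$.

CGP methods combine a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [11]. The direction of Hager and Zhang [3] is a natural candidate, because it satisfies the sufficient descent condition for any steplength. Its denominator, however, is hard to control in a projection method. The iterate does not move along the search direction, so even strong monotonicity does not keep this denominator away from zero.

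The usual remedy is to change the formula. Xiao and Zhu [12] shifted the difference of residuals by a multiple of the previous direction. Liu et al. [8] studied general families of sufficient descent directions. Sabi'u et al. [10] used a modified secant equation, and Hamiss et al. [4] recently combined a shifted difference with a spectral parameter. The Hager-Zhang-type results in [4, 10, 12] assume Lipschitz continuity. Li and Wang [7] instead bounded the denominator from below by a term of weight $\mu>1/2$. This enforces the trust region feature and gives convergence without Lipschitz continuity.

These results do not say whether the modification is needed, or how it is related to the regularity of $E$. We answer both questions for the algorithm of [7], always assuming that (1.1) has a solution. The main contributions are the following.

- ♠ For $\mu=0$ and any admissible values of the other parameters, the algorithm converges to a non-solution of some strongly monotone problem with $\mathcal C=R^3_+$. The mapping is locally $\gamma$-Hölder for all $\gamma<\sqrt2-1$ (Theorem 5.2).
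- ♠ The exponent in this example is optimal. For $\mu=0$, the algorithm converges if $E$ is locally $\gamma$-Hölder for some $\gamma>\sqrt2-1$ and is either strictly monotone or the gradient of a convex function. For general monotone $E$, local Lipschitz continuity suffices (Theorem 4.5).
- ♠ The convergence theorem of [7] extends to all $\mu>0$. On the single problem above, however, at least a constant times $\mu^{-1/\sqrt2}$ iterations are needed to bring the residual below $1/3$ (Corollary 5.3).

As in Powell's counterexample for the Polak-Ribière method [9], our example fits the problem to a designed sequence of iterates. Powell's example is a nonconvex minimization problem, whereas ours must be strongly monotone. Our convergence proof depends on the variation of a monotone mapping along a curve. Related questions were studied for quasiconformal and $\delta$-monotone mappings by Kovalev and Onninen [6] and Iwaniec et al. [5].

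Section 2 studies the search direction, and Section 3 states the algorithm. Section 4 proves the convergence results, Section 5 constructs the counterexample, and Section 6 concludes.

## 2. Properties of search direction

Following [7], fix $t\in[0,1)$ and define the inertial point by $v_0=x_0$ and

$$v_k=x_k+t_k(x_k-x_{k-1}),\qquad t_k=\min\left\{t,\frac1{k^2\|x_k-x_{k-1}\|}\right\},\quad k\ge1, \tag{2.1}$$

with $t_k=t$ if $x_k=x_{k-1}$. Thus $\|v_k-x_k\|\le k^{-2}$. Write $g_k=E(v_k)$ and $h_{k-1}=g_k-g_{k-1}$. The search direction is $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$, where

$$\beta_k=\frac{(g_k^Th_{k-1})(d_{k-1}^Th_{k-1})-2\|h_{k-1}\|^2g_k^Td_{k-1}}{\max\left\{\mu\|h_{k-1}\|^2\|d_{k-1}\|(\|d_{k-1}\|+1),\ (d_{k-1}^Th_{k-1})^2\right\}}. \tag{2.2}$$

We allow any $\mu\ge0$ and set $\beta_k=0$ if the denominator vanishes. For $\mu=0$, (2.2) is the original Hager-Zhang parameter.

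The descent estimate of [3] applies for every $\mu\ge0$. Indeed,

$$(g^Th)(d^Th)(g^Td)\le\tfrac18\|g\|^2(d^Th)^2+2\|h\|^2(g^Td)^2$$

for all vectors $g,h,d$, and the denominator in (2.2) is at least $(d_{k-1}^Th_{k-1})^2$. Hence

$$g_k^Td_k\le-\tfrac78\|g_k\|^2. \tag{2.3}$$

For $\mu>0$, the Cauchy-Schwarz inequality gives the trust region feature of [7]:

$$\|d_k\|\le(1+3/\mu)\|g_k\|. \tag{2.4}$$

Now let $\mu=0$. If $u$ is any positive multiple of $d_{k-1}$ and $D=h_{k-1}^Tu\ne0$, then

$$d_k=-g_k+Bu,\qquad B=\frac{g_k^Th_{k-1}}D-\frac{2\|h_{k-1}\|^2\,g_k^Tu}{D^2}. \tag{2.5}$$

The length of $d_k$ is now uncontrolled, but its angle with $-g_k$ can only deteriorate slowly. For $g_k\neq0$, put

$$u_k=d_k/\|d_k\|,\qquad a_k=-g_k^Tu_k>0.$$

**Lemma 2.1.** *Let $\mu=0$, let $g_{k-1},g_k\ne0$, and suppose that $\delta:=\|h_{k-1}\|/\|g_k\|\le1/10$. Then*

$$a_k\ge\min\left\{\|g_k\|/10,\ (1-5\delta^2)a_{k-1}\right\}.$$

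*Proof.* By homogeneity assume $\|g_k\|=1$, and suppose $a_k<1/10$. Then $\beta_k\ne0$, so (2.5) applies with $u=u_{k-1}$. Put $a=a_{k-1}$ and $b=-g_k^Tu$. We have

$$D=a-b,\qquad -g_k^Td_k=1+Bb\ge\tfrac78,\qquad \|d_k\|^2=(1+Bb)^2+B^2(1-b^2).$$

Since $a_k<1/10$, we get $\|d_k\|>8$ and $|B|>7$. Consequently $a_k\ge\frac{7}{8(1+|B|)}\ge\frac3{4|B|}$.

If $b\le a/2$, then $D\ge\max\{a/2,|b|\}$. Thus $|B|\le(\delta+2\delta^2)/D\le0.24/a$, and $a_k\ge a$.

If $b>a/2$ and $B<0$, then $|B|b\le1/8$, so $a_k\ge6b\ge a$.

Finally, let $b>a/2$ and $B>0$. With $\varphi(x)=x/\sqrt{1-x^2}$,

$$\varphi(a_k)=\frac{1+Bb}{B\sqrt{1-b^2}}\ge\varphi(b)+\frac1B.$$

Since $0<\varphi'\le2$ on $[0,1/10]$, this gives $a_k-b\ge1/(2B)$. If $a_k<a$, then $D>1/(2B)$, and therefore

$$\tfrac12<BD\le\delta+2\delta^2b/D.$$

It follows that $D\le5\delta^2b\le5\delta^2a$. Hence $a_k>b=a-D\ge(1-5\delta^2)a$. □

## 3. Algorithmic framework

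The following is Algorithm 3.1 of [7], with the range of $\mu$ enlarged and the tolerance set to zero.

**Algorithm 3.1.**

**Step 0.** Choose $x_0\in R^n$, $\mu\ge0$, $t\in[0,1)$, $\sigma,\rho\in(0,1)$, $0<\eta_1<\eta_2$ and $\varpi\in(0,2)$. Set $k=0$.

**Step 1.** Compute $v_k$ by (2.1). Stop if $E(x_k)=0$ or $E(v_k)=0$.

**Step 2.** Compute $d_k$ using (2.2).

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that

$$-E(v_k+\alpha d_k)^Td_k\ge\sigma\alpha\,\mathcal M(v_k+\alpha d_k)\|d_k\|^2, \tag{3.1}$$

where $\mathcal M(x)=\max\{\eta_1,\min\{\|E(x)\|,\eta_2\}\}$. Put $w_k=v_k+\alpha_kd_k$ and $F_k=E(w_k)$.

**Step 4.** Stop if $F_k=0$. Otherwise set

$$x_{k+1}=\mathcal P_{\mathcal C}[v_k-\tau_kF_k],\qquad \tau_k=\varpi\frac{F_k^T(v_k-w_k)}{\|F_k\|^2},$$

where $\mathcal P_{\mathcal C}$ is the Euclidean projection. Increase $k$ by one and go to Step 1.

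*Remark 3.2.* By (2.3) and continuity, Step 3 is well defined.

*Remark 3.3.* We say that the algorithm *converges globally* on a problem if, for every infinite run, $\{x_k\}$ converges to a solution. In that case the version with any positive residual tolerance stops after finitely many iterations.

## 4. Theoretical analysis of convergence

We use the following hypotheses. The first two are those of [7], with continuity made explicit.

**Hypothesis H1.** The solution set $\mathcal C_*$ of (1.1) is nonempty.

**Hypothesis H2.** $E$ is continuous and monotone on $R^n$.

**Hypothesis H3.** There is $x_*\in\mathcal C_*$ such that $E(x)^T(x-x_*)>0$ for all $x\in\mathcal C\setminus\mathcal C_*$.

Given H1, Hypothesis H3 holds if $E$ is strictly monotone. It also holds if $E=\nabla f$ with $f$ convex, since $E(x)^T(x-x_*)\ge f(x)-f(x_*)$.

Throughout, $\gamma_*=\sqrt2-1$, so that $\gamma_*(2+\gamma_*)=1$. In this section $C$ denotes a constant that may depend on the problem and the run, and may change from line to line.

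The first lemma uses the standard Fejér argument of [7, 11] to describe a run that fails.

**Lemma 4.1.** *Suppose that H1 and H2 hold, and that an infinite run does not converge to a point of $\mathcal C_*$. Put $r_k=\|w_k-v_k\|$. Then:*

(a) *$\{x_k\},\{v_k\},\{w_k\}$ are bounded, $r_k^2\le C\tau_k$, $r_k\to0$, and $\sum\|v_{k+1}-v_k\|^2<\infty$;*

(b) *$\inf_k\|g_k\|>0$ and $a_k\to0$;*

(c) *if H3 holds, then $\sum\tau_k<\infty$.*

*Proof.* For $x_*\in\mathcal C_*$, nonexpansiveness of the projection gives

$$\|x_{k+1}-x_*\|^2\le\|v_k-x_*\|^2-2\tau_kF_k^T(w_k-x_*)-\left(\tfrac2\varpi-1\right)\tau_k^2\|F_k\|^2.$$

Both subtracted terms are nonnegative. Hence $\|x_{k+1}-x_*\|\le\|x_k-x_*\|+k^{-2}$, and $\|x_k-x_*\|$ converges. Summing the displayed inequality, we obtain

$$\sum\tau_kF_k^T(w_k-x_*)<\infty,\qquad\sum\tau_k^2\|F_k\|^2<\infty. \tag{4.1}$$

By (3.1) and monotonicity, $\sigma\eta_1r_k\le-F_k^Tu_k\le a_k\le\|g_k\|$. Thus $\{w_k\}$ and $\{F_k\}$ are bounded, and $\tau_k\|F_k\|^2\ge\varpi\sigma\eta_1r_k^2$. Since $x_k\in\mathcal C$ for $k\ge1$, we also have $\|v_{k+1}-v_k\|\le3k^{-2}+\tau_k\|F_k\|$. Together with (4.1), this proves (a).

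If $\liminf\|g_k\|=0$, then some cluster point of $\{x_k\}$ lies in $\mathcal C_*$. The whole sequence then converges to it, contrary to assumption. So $\inf\|g_k\|>0$, and (2.3) with $r_k\to0$ gives $\alpha_k\to0$. For large $k$, the value $\alpha_k/\rho$ therefore violates (3.1), which implies

$$-E(v_k+\rho^{-1}r_ku_k)^Tu_k<\sigma\eta_2r_k/\rho.$$

Uniform continuity on bounded sets now yields $a_k\to0$.

Finally, the cluster points of $\{w_k\}$ form a compact subset of $\mathcal C\setminus\mathcal C_*$. Under H3 we get $\liminf F_k^T(w_k-x_*)>0$, and (c) follows from (4.1). □

In view of Lemma 2.1, failure is impossible if $\sum\|h_k\|^2<\infty$. Hölder continuity and (c) give this directly only for $\gamma\ge1/2$. The next three lemmas use monotonicity to reach every $\gamma>\gamma_*$.

**Lemma 4.2.** *Let $E$ be monotone and locally $\gamma$-Hölder. For $x,y$ in a bounded set,*

$$\left\|E\left(\tfrac{x+y}2\right)-\tfrac{E(x)+E(y)}2\right\|\le C\,\Gamma^{\gamma/(1+\gamma)},\qquad\Gamma=(E(x)-E(y))^T(x-y).$$

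*Proof.* Let $H$ be a Hölder constant valid on all the balls with diameter $[x,y]$. Put $c=(x+y)/2$, $\bar E=(E(x)+E(y))/2$ and $\omega=E(c)-\bar E$, and assume $\omega\ne0$. Averaging the monotonicity inequalities for the pairs $(z,x)$ and $(z,y)$ gives

$$(E(z)-\bar E)^T(z-c)+\Gamma/4\ge0\quad\text{for all }z.$$

Define $r$ by $Hr^\gamma=\|\omega\|/2$. Then $r\le\|x-y\|/2$. Taking $z=c-r\omega/\|\omega\|$, we find $\Gamma/4\ge r(\|\omega\|-Hr^\gamma)=r\|\omega\|/2$. Thus $\|\omega\|^{1+1/\gamma}\le C\Gamma$. □

For a path $Y$ on $[0,T]$, define

$$[Y]_2=\sup\Big(\sum_i\|Y(s_{i+1})-Y(s_i)\|^2\Big)^{1/2},$$

where the supremum is over finite increasing sequences in $[0,T]$. We estimate this seminorm through the classical Faber-Schauder expansion (see, for example, [2]).

**Lemma 4.3.** *Let $\gamma_*<\gamma\le1/2$, and let $E$ be monotone and locally $\gamma$-Hölder. Let $X:[0,T]\to R^n$ be a Lipschitz curve whose velocity $p$ satisfies*

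$$\iint_{0<s<s'<T,\ s'-s<\ell}\|p(s')-p(s)\|^2\,ds\,ds'\le C\ell^{1+\gamma},\qquad0<\ell\le T. \tag{4.2}$$

*Then $[E\circ X]_2<\infty$.*

*Proof.* Put $Y=E\circ X$, and let $\mathcal D_j$ be the partition of $[0,T]$ into $2^j$ equal intervals. For $I=[a,b]\in\mathcal D_j$, with midpoint $c$ and halves $I^-,I^+$, set

$$\delta_I=X(c)-\tfrac{X(a)+X(b)}2,\qquad\omega_I=Y(c)-\tfrac{Y(a)+Y(b)}2,$$

$$\Gamma_I=(Y(b)-Y(a))^T(X(b)-X(a))\ge0.$$

We have $\delta_I=|I|^{-1}\int_{I^-}\int_{I^+}(p(s)-p(s'))\,ds'ds$. The Cauchy-Schwarz inequality and (4.2) give $\sum_{\mathcal D_j}\|\delta_I\|^2\le C2^{-j(1+\gamma)}$. By the power mean inequality,

$$\sum_{\mathcal D_j}\|\delta_I\|^{1+\gamma}\le C2^{-j\gamma(3+\gamma)/2}. \tag{4.3}$$

Lemma 4.2 and Hölder continuity imply

$$\|\omega_I\|\le C\Gamma_I^{\gamma/(1+\gamma)}+C\|\delta_I\|^\gamma. \tag{4.4}$$

Direct expansion, followed by (4.4) and Young's inequality, gives

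$$\Gamma_{I^-}+\Gamma_{I^+}=\tfrac12\Gamma_I+2\omega_I^T\delta_I\le0.54\,\Gamma_I+C\|\delta_I\|^{1+\gamma}.$$

Since $0.54<2^{-7/8}\le2^{-\gamma(3+\gamma)/2}$, summation and induction on $j$ show that $\sum_{\mathcal D_j}\Gamma_I\le C2^{-j\gamma(3+\gamma)/2}$. Inserting this and (4.3) into (4.4), we obtain

$$2^{-j}\sum_{\mathcal D_j}\|\omega_I\|^{(1+\gamma)/\gamma}\le C2^{-j(1+\gamma)(2+\gamma)/2}.$$

As $(1+\gamma)/\gamma\ge2$, the power mean inequality yields

$$\sum_{\mathcal D_j}\|\omega_I\|^2\le C2^{-j(\gamma(2+\gamma)-1)}. \tag{4.5}$$

The right side decays geometrically because $\gamma>\gamma_*$.

Let $Y_j$ be the piecewise linear interpolant of $Y$ on $\mathcal D_j$. On each $I\in\mathcal D_j$, the function $Y_{j+1}-Y_j$ is a tent with peak value $\omega_I$. For any increasing sequence of times, its squared increments inside $I$ add up to at most $4\|\omega_I\|^2$. A squared increment from $I$ to another interval $I'$ is at most $2\|\omega_I\|^2+2\|\omega_{I'}\|^2$, and each interval occurs in at most two such increments. Hence

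$$[Y_{j+1}-Y_j]_2^2\le8\sum_{\mathcal D_j}\|\omega_I\|^2.$$

Since $Y_j\to Y$ uniformly, (4.5) gives $[Y]_2\le[Y_0]_2+\sum_j[Y_{j+1}-Y_j]_2<\infty$. □

It remains to place the iterates on such a curve. The argument is a perturbed version of the classical fact that speed is nonincreasing along the flow of a maximal monotone operator [1].

**Lemma 4.4.** *In the setting of Lemma 4.1, suppose that H3 holds and that $E$ is locally $\gamma$-Hölder with $0<\gamma\le1/2$. Then the polygon through $x_1,x_2,\dots$ has a Lipschitz parametrization on a bounded interval that satisfies (4.2).*

*Proof.* For $k\ge1$ put $\theta_k=\tau_k+k^{-2}$ and $G_k=E(x_k)$. By Lemma 4.1(c), $T=\sum\theta_k$ is finite. We can write

$$x_{k+1}=\mathcal P_{\mathcal C}[x_k-\theta_k(G_k+e_k)],\qquad\theta_ke_k=\tau_k(F_k-G_k)-k^{-2}G_k-(v_k-x_k).$$

Lemma 4.1(a) gives $\|w_k-x_k\|\le C\theta_k^{1/2}$. Consequently

$$\|e_k\|^2\le C\pi_k,\qquad\pi_k:=\theta_k^\gamma+k^{-2}/\theta_k.$$

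Put $p_k=(x_{k+1}-x_k)/\theta_k$, $\xi_k=-p_k-e_k$ and $\mathbf n_k=\xi_k-G_k$. These vectors are bounded, because $\|p_k\|\le\|G_k+e_k\|$. The vector $\mathbf n_k$ is an outer normal to $\mathcal C$ at $x_{k+1}$. In particular, $\mathbf n_k^Tp_k\ge0$.

Divide $[0,T)$ into consecutive intervals $J_k$ of lengths $\theta_k$. Let $p,\xi,\mathbf n$ be the step functions with values $p_k,\xi_k,\mathbf n_k$ on $J_k$. The curve $X(s)=x_1+\int_0^sp$ parametrizes the polygon and lies in $\mathcal C$. We claim that

$$\int_s^{s+\ell}(\mathbf n(s')-\mathbf n(s))^Tp(s')\,ds'\ge0,\qquad0\le s<T-\ell. \tag{4.6}$$

Let $s\in J_j$. The integrand vanishes on $J_j$. If $s+\ell$ lies beyond $J_j$, the remaining integral is at least $-\mathbf n_j^T(X(s+\ell)-x_{j+1})\ge0$. This proves (4.6).

Now let $s\in J_j$ and $s'\in J_k$, with $j<k$ and $s'-s<\ell$. Then $\|G_k-G_j\|\le C(\theta_j^\gamma+\ell^\gamma)$, and

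$$\begin{aligned}(\mathbf n_k-\mathbf n_j)^Tp_k&=-(\xi_k-\xi_j)^T(\xi_k+e_k)-(G_k-G_j)^Tp_k\\&\le\tfrac12(\|\xi_j\|^2-\|\xi_k\|^2)-\tfrac14\|\xi_k-\xi_j\|^2+\|e_k\|^2+C\|G_k-G_j\|.\end{aligned}$$

Since $\|p_k-p_j\|^2\le3(\|\xi_k-\xi_j\|^2+\|e_j\|^2+\|e_k\|^2)$, we obtain

$$(\mathbf n_k-\mathbf n_j)^Tp_k+\tfrac1{12}\|p_k-p_j\|^2\le\tfrac12(\|\xi_j\|^2-\|\xi_k\|^2)+C(\ell^\gamma+\pi_j+\pi_k). \tag{4.7}$$

For $j=k$, (4.7) holds without its last term.

Integrate over $0<s<T-\ell$ and $s<s'<s+\ell$. The first term on the left has nonnegative integral by (4.6). The first term on the right cancels except near $0$ and $T$, so it contributes at most $C\ell^2$. The pairs with exactly one of $s,s'$ in $J_k$ have area at most $2\ell\min\{\ell,\theta_k\}$. Finally, the omitted pairs with $s\ge T-\ell$ contribute at most $C\ell^2$ to (4.2). The left side of (4.2) is therefore at most

$$C\ell^{1+\gamma}+C\ell\sum_k\min\{\ell,\theta_k\}\pi_k\le C\ell^{1+\gamma}+C\ell\Big(\ell^\gamma\sum_k\theta_k+\sum_k\min\{\ell,k^{-2}\}\Big).$$

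The last sum is at most $C\ell^{1/2}\le C\ell^\gamma$, which completes the proof. □

**Theorem 4.5.** *Suppose that H1 and H2 hold. Algorithm 3.1 converges globally in each of the following cases:*

(i) *$\mu>0$;*

(ii) *$\mu=0$ and $E$ is locally Lipschitz;*

(iii) *$\mu=0$, H3 holds, and $E$ is locally $\gamma$-Hölder for some $\gamma>\sqrt2-1$.*

*Proof.* Suppose that an infinite run does not converge to a solution. By Lemma 4.1, $\inf\|g_k\|>0$ and $a_k\to0$. In case (i), this contradicts (2.3) and (2.4).

In case (ii), Lemma 4.1(a) gives $\sum\|h_k\|^2<\infty$. In case (iii), we may decrease $\gamma$ so that $\gamma_*<\gamma\le1/2$. Lemmas 4.3 and 4.4 then give $\sum\|E(x_{k+1})-E(x_k)\|^2<\infty$. Moreover, $\|g_k-E(x_k)\|^2\le Ck^{-4\gamma}$ is summable. So again $\sum\|h_k\|^2<\infty$.

In both cases Lemma 2.1 applies beyond some index $k_0$, and it yields

$$\inf_{k\ge k_0}a_k\ge\min\Big\{a_{k_0},\ \tfrac1{10}\inf_k\|g_k\|\Big\}\prod_{k>k_0}\left(1-\frac{5\|h_{k-1}\|^2}{\|g_k\|^2}\right)>0.$$

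This contradicts $a_k\to0$. □

## 5. Counterexample and sharpness of the exponent

We first describe the idea. When the iterate advances by $\ell$, the trial point $w_k$ can be at distance about $\ell^{1/2}$ from it. There, $E$ can have a sideways component of size $\ell^{\gamma/2}$. Alternating the sign of this component makes the iterates zigzag with amplitude $\ell^{1+\gamma/2}$. This allows $\|h_k\|^2$ to be of order $\ell^{\gamma(2+\gamma)}$, which is much larger than $\ell$ when $\gamma<\gamma_*$. The loss permitted by Lemma 2.1 can then accumulate along a path of finite length.

### 5.1. Form of the mapping

Let $\mu=0$ and fix the other parameters of Algorithm 3.1. Choose $L\ge21$ with $(L-1)/\rho\ge L+2$, and set

$$C_1=\frac{8L}{1-t},\qquad C_2=\frac4\rho+1,\qquad C_3=2(C_2+1)^2+1,\qquad m=\frac1{4C_1}.$$

Two large real numbers remain to be chosen, first $M$ and then $N$. The constants in $O(\cdot)$ are independent of $k$, $M$ and $N$. The symbol $o(1)$ denotes a quantity that tends to zero as $N\to\infty$ for fixed $M$, uniformly in $k$ and in the other variables in their stated ranges. All estimates hold once $N$ exceeds a threshold independent of $k$.

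Put $\kappa=N^{-1/8}$, $\vartheta_k=N/(N+k)$, $\Lambda_k=(1-\ln\vartheta_k)^{-2}$, and

$$\begin{gathered}A_k=2\vartheta_k^{\gamma_*/2},\qquad b_k=N^{-1/4}\vartheta_k^{1/2},\qquad R_k=N^{-3/4}\vartheta_k^{1/2}\Lambda_k,\\ \ell_k=R_kb_k=\frac{\Lambda_k}{N+k},\qquad\varepsilon_k=\frac{A_k}{N+k},\qquad Z_k=\tfrac12\varpi\kappa A_k\ell_k.\end{gathered}$$

These sequences decrease, and the ratios of consecutive terms are $1+O(1/(N+k))$. Direct calculation gives

$$\begin{gathered}\sum_{k\ge1}\ell_k\le1,\qquad A_k=O(\Lambda_k),\qquad\varepsilon_k=O(\ell_k),\qquad \frac{\varepsilon_k}5\le A_{k-1}-A_k\le\frac{\varepsilon_k}4,\\ R_k=o(b_k),\qquad b_k=o(\kappa A_k),\qquad Z_k=o(R_kb_k),\qquad\frac{\varepsilon_k^2}{A_kb_k^2}=N^{-1/2}\varepsilon_k.\end{gathered} \tag{5.1}$$

Let $\chi(p)=\max\{-1,\min\{p,1\}\}$ and $\Psi(p)=2\chi(p/2)-\chi(p)$. Fix a smooth function $f$ supported in $[-2,2]$ with $f(p)=p$ on $[-1,1]$. Define the bounded Lipschitz mapping

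$$\Phi(p_1,p_2)=\big(\Psi(p_1)-\kappa f'(p_1)f(p_2),\ \ \Psi(p_2)+\kappa f(p_1)f'(p_2)\big).$$

The off-diagonal entries of its Jacobian are opposite. The diagonal entries are nonnegative for small $\kappa$, because $\Psi'\geq0$ and $\Psi'=1$ wherever $f''\ne0$. Thus $\Phi$ is monotone. Also,

$$\Phi=\kappa(-p_2,p_1)\ \text{ on }[-1,1]^2,\qquad\Phi=(\pm1,0)\ \text{ if }\pm p_1\ge2,\ |p_2|\le1. \tag{5.2}$$

Write points of $R^3$ as $(s,y,z)$. Take $\mathcal C=\{s\ge0,\ y\ge0,\ z\ge-1\}$ and $x_0=0$. The mapping will be

$$E(s,y,z)=\big(ms-1,\ \ M(y,z)+W(s-2y;y,z)\big), \tag{5.3}$$

where the $R^2$-valued function $W$ is

$$W(\varsigma;y,z)=H(\varsigma)\,\Phi\!\left(\frac y{R(\varsigma)}-L,\frac z{R(\varsigma)}\right)+\left(K(\varsigma),\ b(\varsigma)\chi\!\left(\frac z{Z(\varsigma)}\right)\right).$$

The profiles $H,K,R,b,Z$ are constant for $\varsigma\le0$. For $\varsigma\geq0$ they interpolate linearly the values $H_k,K_k,R_k,b_k,Z_k$ at nodes $0=s_0<s_1<\cdots$. The nodes and the values $H_k,K_k$ are chosen together with the iterates.

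### 5.2. Construction of the iterates

We write

$$x_k=(\hat s_k,0,\hat z_k),\qquad v_k=(s_k,0,z_k),\qquad d_k=\bar u_k/q_k,\qquad \bar u_k=(\phi_k,1,\psi_k),$$

with $q_k>0$, and we put $\bar a_k=-g_k^T\bar u_k$ and $c_k=1-ms_k$. By induction we maintain, for $k\ge1$,

$$\hat s_k-s_{k-1}\ge\varpi\ell_k,\qquad0\le\hat s_k-\hat s_{k-1}\le C_1\ell_k,\qquad\tfrac32Z_k\le(-1)^k\hat z_k\le\tfrac52Z_k, \tag{5.4}$$

and, for $k\ge0$,

$$0\le\bar a_k-A_k\le C_2\varepsilon_k,\qquad|\psi_k|\le C_3N^{-1/2}\varepsilon_kb_k,\qquad|\phi_k-1|\le N^{-1/4}. \tag{5.5}$$

Stage $k$ assumes (5.4) up to index $k$ and (5.5) up to index $k-1$. It consists of five parts.

**(a) The inertial point and the intended trial point.** For $k\ge1$, (2.1) and (5.4) imply

$$\varpi\ell_k\le s_k-s_{k-1}\le2C_1\ell_k,\qquad Z_k\le(-1)^kz_k\le8Z_k. \tag{5.6}$$

Hence $s_k\le2C_1$ and $c_k\in[1/2,1]$. For every $k\geq0$, define $\xi_k\in[-1/2,1/2]$ and $y_k$ by

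$$(L+\xi_k)\xi_k=c_k^2\big(2(-1)^k+z_k/Z_k\big),\qquad y_k=(L+\xi_k)R_k. \tag{5.7}$$

The first equation is solvable because its right side lies in $[-10,10]$ and $L\ge21$. We want $w_k=v_k+y_k\bar u_k$. This requires $q_ky_k$ to be a power of $\rho$.

**(b) The search direction.** For $k=0$, set $\phi_{-1}=1$, $K_0=1-b_0$ and $H_0=2-b_0$. Then $g_0=(-1,-1,0)$, $q_0=1$, $\bar u_0=(1,1,0)$ and $\bar a_0=A_0$, so (5.5) holds. The number $\xi_0$ does not depend on $N$. We restrict $N$ to the unbounded set of values for which $y_0=(L+\xi_0)N^{-3/4}$ is a positive integer power of $\rho$.

For $k\ge1$, set $K_k=c_k\phi_{k-1}-b_k$. By (5.2), (5.3) and (5.6),

$$g_k=(-c_k,\ K_k-H_k,\ \zeta_k),\qquad\zeta_k=(-1)^kb_k+Mz_k=(-1)^k(1+o(1))b_k.$$

Choosing $H_k$ is equivalent to choosing $D=h_{k-1}^T\bar u_{k-1}$, since

$$H_k=\bar a_{k-1}-b_k+\zeta_k\psi_{k-1}-D.$$

Put $e_k=\bar a_{k-1}-A_k$, so that $\varepsilon_k/5\le e_k\le(C_2+1)\varepsilon_k$. Call $k$ *active* if $(-1)^k\psi_{k-1}\ge0$, and *idle* otherwise. Let $D^*=e_k/2$ for active $k$, and $D^*=\varepsilon_k/N$ for idle $k$. For every $D\in[\rho D^*,D^*]$,

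$$H_k=A_k-b_k+O(\varepsilon_k)=(1+o(1))A_k,\qquad g_k=O(1). \tag{5.8}$$

Write $h_{k-1}=(h^{(1)},h^{(2)},h^{(3)})$ and $\zeta_0=0$. The coordinate $h^{(3)}=\zeta_k-\zeta_{k-1}$ does not depend on $D$, and $b_k\le|h^{(3)}|\le3b_k$. The other two satisfy

$$h^{(1)}=m(s_k-s_{k-1})=O(\ell_k),\qquad h^{(2)}=D-\phi_{k-1}h^{(1)}-\psi_{k-1}h^{(3)}=O(\ell_k).$$

Therefore $\|h_{k-1}\|^2=(1+o(1))(h^{(3)})^2$ and $g_k^Th_{k-1}=O(b_k^2)$. We also have $D=o(A_k)$ and $-g_k^T\bar u_{k-1}=\bar a_{k-1}-D=(1+o(1))A_k$. Formula (2.5) with $u=\bar u_{k-1}$ gives

$$B=(2+o(1))(h^{(3)})^2A_k/D^2,$$

which tends to infinity with $N$, uniformly in $k$. The second coordinate of $d_k$ is $1/q_k=B-(K_k-H_k)$. Hence

$$q_k=(1+o(1))\frac{D^2}{2(h^{(3)})^2A_k}. \tag{5.9}$$

Thus $q_ky_k\in(0,1)$ is a continuous function of $D\in[\rho D^*,D^*]$, and its endpoint values have ratio $\rho^{-2}+o(1)>\rho^{-1}$. We fix a value $D=D_k$ at which $q_ky_k$ is a positive integer power of $\rho$. This determines $H_k$, $g_k$ and $d_k$.

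**(c) Verification of (5.5) for $k\geq1$.** By (5.1) and (5.9), the ratio $q_k/(N^{-1/2}\varepsilon_k)$ lies in $[\rho^2/2000,(C_2+1)^2]$ for active $k$, and it is $o(1)$ for idle $k$. From

$$\bar u_k=\big(1+q_k(K_k-H_k)\big)\bar u_{k-1}-q_kg_k$$

we obtain

$$\begin{gathered}\phi_k-\phi_{k-1}=O(N^{-1/2}\varepsilon_k),\qquad\bar a_k-A_k=e_k-D_k+o(\varepsilon_k),\\ \psi_k=\psi_{k-1}-(-1)^k(1+o(1))q_kb_k.\end{gathered} \tag{5.10}$$

Summing the first relation gives $|\phi_k-1|=O(N^{-1/2})$, which proves the bound on $\phi_k$. The second gives $\bar a_k\ge A_k$, because $D_k\le e_k/2$. The third shows that an idle index is always followed by an active one.

Put $U_k=(\bar a_k-A_k)/\varepsilon_k$, $V_k=|\psi_k|/(N^{-1/2}\varepsilon_kb_k)$ and $c_*=\rho^2/4000$. For idle $k$, (5.10) gives

$$U_k\le U_{k-1}+1,\qquad V_k\le V_{k-1}+c_*.$$

For active $k$, it gives

$$U_k\le(1-\rho/2)U_{k-1}+1\le\max\{U_{k-1}-1,\ 4/\rho\},$$

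$$V_k\le\max\{V_{k-1}-c_*,\ 2(C_2+1)^2\}.$$

We have $U_0=V_0=0$, and no two consecutive indices are idle. Hence $U_k\le4/\rho$ and $V_k\le2(C_2+1)^2$ at active indices, while $U_k\le C_2$ and $V_k\le C_3$ at all indices. This proves (5.5).

**(d) Values on the search ray.** The profiles are now defined on $(-\infty,s_k]$. By (5.6), (5.8) and (5.10), the increments of $H,K,b$ between $s_{j-1}$ and $s_j$ are $O(\ell_j)$. These three profiles therefore have Lipschitz constant $O(1)$.

Consider $v_k+y\bar u_k$ with $0\le y\le y_k/\rho$. The argument of the profiles at this point is

$$\varsigma=s_k-(2-\phi_k)y\in[s_k-O(R_k),s_k].$$

In particular, the value of $E$ there does not depend on later choices. The interval contains $O(R_k/\ell_k)=O(1/b_k)=o(N+k)$ nodes, so $R(\varsigma)=(1+o(1))R_k$. The Lipschitz bounds give

$$K(\varsigma)=K_k+o(b_k),\qquad H(\varsigma)=(1+o(1))A_k,\qquad b(\varsigma)=(1+o(1))b_k.$$

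The second argument of $\Phi$ is $(z_k+y\psi_k)/R(\varsigma)=o(b_k)$. The first argument is $\xi_k+o(1)$ at $y=y_k$, and it is at least $2$ at $y=y_k/\rho$.

Define $w_k=v_k+y_k\bar u_k$. By (5.1) and (5.2),

$$F_k=E(w_k)=\big(-c_k+o(b_k),\ \ c_k\phi_{k-1}-b_k+o(b_k),\ \ \kappa A_k(\xi_k+o(1))\big). \tag{5.11}$$

Since $\phi_k-\phi_{k-1}$ and $\psi_k$ are $o(b_k)$, the two cases of (5.2) give

$$-F_k^T\bar u_k=(1+o(1))b_k,\qquad E(v_k+\rho^{-1}y_k\bar u_k)^T\bar u_k=(1+o(1))A_k>0. \tag{5.12}$$

**(e) The next iterate.** Define $x_{k+1}$ by Step 4. From (5.11) and (5.12),

$$\tau_k=(1+o(1))\frac{\varpi(L+\xi_k)\ell_k}{2c_k^2}.$$

The first coordinate of $v_k-\tau_kF_k$ exceeds $s_k$ by an amount in $[\varpi\ell_{k+1},4L\ell_{k+1}]$. The second coordinate is negative. By (5.7), the third is

$$z_k-\frac{Z_k}{c_k^2}\big((L+\xi_k)\xi_k+o(1)\big)=(-1)^{k+1}(2+o(1))Z_{k+1}.$$

The projection only replaces the second coordinate by zero. Moreover,

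$$0\le\hat s_{k+1}-\hat s_k\le tC_1\ell_k+4L\ell_{k+1}\le C_1\ell_{k+1}.$$

Thus (5.4) holds at index $k+1$, and the induction is complete.

### 5.3. Properties of the mapping and failure of convergence

Let $\bar s=\lim s_k\le2C_1$. As $\varsigma\uparrow\bar s$, the profiles $H$ and $b$ tend to zero, and $K$ has a limit of size $O(1)$. Continue $K$ linearly from this limit to zero on $[\bar s,\bar s+1]$, and by zero afterwards. For $\varsigma\ge\bar s$, put $W(\varsigma;y,z)=(K(\varsigma),0)$. Then (5.3) defines a continuous mapping on all of $R^3$.

**Lemma 5.1.** *The numbers $M$ and $N$ can be chosen so that $E$ is strongly monotone, has a zero in $\mathcal C$, and is locally $\gamma$-Hölder for every $0<\gamma<\gamma_*$.*

*Proof.* We first bound the dependence of $W$ on $\varsigma$. On $(s_{k-1},s_k)$,

$$|R'/R|+|Z'/Z|=O\!\left(\frac1{(N+k)\ell_k}\right)=O(1/\Lambda_k),\qquad H+b=O(\Lambda_k).$$

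The derivative $\partial_i\Phi$ vanishes for $|p_i|>2$. Hence $(p_1+L)\partial_1\Phi+p_2\partial_2\Phi$ is $O(1)$, and so is $p\chi'(p)$. Since $H,K,b$ have Lipschitz constant $O(1)$, the chain rule shows that $W$ is Lipschitz in $\varsigma$. Its constant $C_4$ can be taken independent of $y$, $z$, $M$ and $N$.

For fixed $\varsigma$, the mapping $W(\varsigma;\cdot)$ is monotone on $R^2$. For two points $x,x'$, put $P=|s-s'|$ and $Q=\|(y,z)-(y',z')\|$. Then

$$(E(x)-E(x'))^T(x-x')\ge mP^2+MQ^2-C_4(P+2Q)Q\ge\tfrac m2P^2+Q^2,$$

provided that $M=2C_4+C_4^2/(2m)+1$. We fix this $M$, and then an admissible $N$ large enough for all the preceding estimates. The mapping is strongly monotone. Since $1/m\ge\bar s+1$, it vanishes at $(1/m,0,0)\in\mathcal C$.

Finally, $\Phi$ and $\chi$ are bounded and Lipschitz. So for $\varsigma\in[s_{k-1},s_k]$, the $\gamma$-Hölder constant of $W(\varsigma;\cdot)$ is at most

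$$O\big(A_kR_k^{-\gamma}+b_kZ_k^{-\gamma}\big)\le C_N\,\Lambda_k^{-\gamma}\left(\vartheta_k^{(\gamma_*-\gamma)/2}+\vartheta_k^{(1-\gamma(2+\gamma_*))/2}\right),$$

where $C_N$ does not depend on $k$. Both exponents of $\vartheta_k$ are positive for $\gamma<\gamma_*$, and $\Lambda_k^{-1}$ grows only as a power of $\ln k$. The bound is therefore uniform in $k$. Together with the Lipschitz bound in $\varsigma$, this proves the Hölder continuity of $E$. □

**Theorem 5.2.** *Let $n\ge3$, $\mu=0$, $t\in[0,1)$, $\sigma,\rho\in(0,1)$, $0<\eta_1<\eta_2$ and $\varpi\in(0,2)$. There are a strongly monotone mapping $E:R^n\to R^n$ and a point $x_0\in\mathcal C=R^n_+$ such that:*

(i) *$E$ has a zero in $\mathcal C$ and is locally $\gamma$-Hölder for every $0<\gamma<\sqrt2-1$;*

(ii) *Algorithm 3.1 runs forever, and the denominator in (2.2) never vanishes;*

(iii) *$\|E(x_k)\|$, $\|E(v_k)\|$ and $\|E(w_k)\|$ are at least $1/3$ for all $k$, and $\{x_k\}$ converges to a point that is not a solution.*

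*Proof.* Take the mapping of Lemma 5.1. The constructed sequences obey Steps 1, 2 and 4, and $D_k>0$ for all $k\geq1$. It remains to check Step 3. For $\alpha=q_ky$, condition (3.1) reads

$$-E(v_k+y\bar u_k)^T\bar u_k\ge\sigma y\,\mathcal M(v_k+y\bar u_k)\|\bar u_k\|^2.$$

At $y=y_k$, the left side is $(1+o(1))b_k$ by (5.12), while the right side is $O(R_k)=o(b_k)$. So the condition holds. For $y\ge y_k/\rho$, the left side is negative by (5.12) and monotonicity, so the condition fails. Since $q_ky_k$ is a power of $\rho$, Step 3 selects exactly $\alpha_k=q_ky_k$.

The first coordinate of $E$ is at most $-1/2$ at $x_k$ and $v_k$, and at most $-1/2+o(1)$ at $w_k$. Also $x_k\to(\bar s,0,0)$, where it is again at most $-1/2$.

A translation in $z$ turns $\mathcal C$ into $R^3_+$. For $n>3$, extend $E$ by the identity in the additional coordinates and start these coordinates at zero. □

The same example shows the cost of a small positive safeguard.

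**Corollary 5.3.** *For the problem, starting point and parameters of Theorem 5.2, there is $c>0$ with the following property. If Algorithm 3.1 is run with any $\mu>0$, then the three residuals in (iii) are at least $1/3$ for all $k\le c\mu^{-1/\sqrt2}$.*

*Proof.* Along the constructed run, $\|d_{k-1}\|\ge1$. The safeguard in (2.2) is therefore inactive at index $k$ whenever

$$2\mu\|h_{k-1}\|^2\|\bar u_{k-1}\|^2\le D_k^2.$$

We have $\|h_{k-1}\|\le4b_k$, $\|\bar u_{k-1}\|\le2$ and $D_k\ge\rho\varepsilon_k/N$. For the fixed $N$, the ratio $\varepsilon_k^2/b_k^2$ is a constant multiple of $(N+k)^{-1-\gamma_*}=(N+k)^{-\sqrt2}$. Hence the displayed condition holds for $1\le k\le c\mu^{-1/\sqrt2}$, and the two runs coincide up to that index. □

## 6. Conclusion

The condition $\mu>1/2$ in the convergence theorem of Li and Wang can be relaxed to $\mu>0$ and no further. Without the safeguard, the critical Hölder exponent for solvable constrained strongly monotone equations in dimension $n\ge3$ is $\sqrt2-1$, whatever the inertial, relaxation and line search parameters. Above this exponent the algorithm converges globally, and below it the algorithm can converge to a non-solution.

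Three questions remain open. We have not decided the endpoint $\gamma=\sqrt2-1$. Our counterexample needs three variables and an active constraint, so it does not settle the planar or the unconstrained case. For monotone mappings that violate H3, our results only place the critical exponent in $[\sqrt2-1,1]$.
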